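\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Cd}{\mathcal C}
\newcommand{\an}[1]{\lVert#1\rVert_\perp}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}

\title{BFGS with Armijo--Wolfe steps converges linearly\\ on every planar norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lewis and Overton observed that BFGS converges linearly on many nonsmooth functions and asked for a proof. We prove that on every norm on $\R^2$, BFGS with any steps satisfying the Armijo and weak Wolfe conditions, with parameters $0<c_1<c_2<1$, converges R-linearly per iteration. The bound on the rate depends only on $c_1$ and $c_2$, and not on the norm or the initialization. For polygonal norms and the doubling--bisection line search, from almost every starting point, the accepted values also converge R-linearly per trial if $c_2<\sqrt2-1$, and do so up to a logarithmic factor in the trial count for every $c_2$. Symmetry and dimension two are both needed in the first result. Suitably chosen Armijo--Wolfe steps give sublinear convergence on the sum of two equally tilted absolute values, for every nontrivial tilt, and, when $c_1\le1/2$, on a polyhedral norm on $\R^3$. The main tool is a Lyapunov function built from the antinorm of Minkowski geometry.
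\end{abstract}

\section{Introduction}\label{sec:introduction}

In the experiments of Lewis and Overton~\cite{LewisOverton2008,LewisOverton2013}, BFGS with an inexact line search converges linearly on a wide range of nonsmooth functions. Explaining this is part of their Challenge~7.1 in~\cite{LewisOverton2013}. They proved linear convergence for the absolute value and, with an exact line search, for the Euclidean norm in the plane. For inexact searches, Guo and Lewis~\cite{GuoLewis2018} proved convergence on the Euclidean norm in every dimension. Xie~\cite[Theorem~5]{Xie2026} recently extended this to all norms, and indeed to all coercive, positively homogeneous convex functions. These two theorems do not assert a linear rate. In the other direction, Xie showed that BFGS can fail on a nonhomogeneous polyhedral function of two variables, and Y.~Chen~\cite{YChen2026} found semialgebraic functions on $\R^4$ with identical local variational data and arbitrarily slow linear rates. To our knowledge, linear convergence has not been proved for any polyhedral norm in more than one variable.

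Our starting point is the work of Q.~Chen~\cite{QChen2026} on the tilted absolute value $f_u(x)=\max\{x,-ux\}$, $u>0$. By finding periodic orbits of a scale-free state, Chen showed that the exact rate can depend on the initialization, contrary to a conjecture of Lewis and Overton. This raises the question of when the rate is at least bounded away from one, independently of the initialization. The simplest two-variable test case is
\begin{equation}\label{eq:Fu}
 F_u(x_1,x_2)=f_u(x_1)+f_u(x_2),
\end{equation}
which is the $\ell_1$ norm when $u=1$.

We answer the question for all planar norms at once. Fix Armijo and Wolfe parameters $0<c_1<c_2<1$. Theorem~\ref{thm:main} gives a number $r=r(c_1,c_2)<1$ such that $\|x_k\|=O(r^k)$ for every norm on $\R^2$, every initialization, and every choice of Armijo--Wolfe steps. No smoothness or strict convexity is assumed. Theorem~\ref{thm:trials} passes from iterations to trials, for polygonal norms, the Lewis--Overton line search, and almost every starting point. The accepted values converge R-linearly in the trial count if $c_2<\sqrt2-1$; for larger $c_2$ we lose a logarithmic factor. Theorem~\ref{thm:slow} shows that the hypotheses of the first theorem are sharp. There are executions with values $\exp(-\Theta(\sqrt k))$ on $F_u$ for every $u\ne1$ and, if $c_1\le1/2$, on a polyhedral norm on $\R^3$. Their steps satisfy the Armijo and Wolfe conditions, but are chosen by us rather than by a prescribed search.

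Xie's convergence proof follows the scalar $x_k^TB_kx_k$, where $B_k$ is the Hessian approximation. We follow the vector $B_kx_k$, which is scale-free. Up to a bounded term, each iteration subtracts from it a multiple of the current gradient. In a normed plane this operation cannot increase the \emph{antinorm}, a classical object that goes back to Busemann~\cite{Busemann1947,MartiniSwanepoel2006}. We show that long stretches of unproductive steps decrease the antinorm at a definite speed, so they cannot be too frequent. In the counterexamples $B_kx_k$ instead grows geometrically from one cycle to the next.

Section~\ref{sec:dynamics} derives the recursion for $B_kx_k$. Section~\ref{sec:planar} proves the uniform rate, and Section~\ref{sec:trials} counts trials. Section~\ref{sec:cycles} constructs the slow executions, and Section~\ref{sec:consequence} states the resulting classification.

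\section{Executions and a scale-free recursion}\label{sec:dynamics}

Let $f:\R^n\to\R$ be convex, positively homogeneous, and positive away from the origin. Fix $0<c_1<c_2<1$ and put $\omega=1-c_2$. An \emph{execution} is a finite or infinite sequence of points $x_k\ne0$, subgradients $g_k\in\partial f(x_k)$, and positive definite matrices $B_k=H_k^{-1}$, related as follows. We write $f_k=f(x_k)$. When discussing one step, we drop the index $k$ and write $+$ for $k+1$. For some $t>0$,
\begin{gather*}
 p=-Hg,\qquad s=tp,\qquad x_+=x+s,\qquad y=g_+-g,\\
 \gamma=g^THg,\qquad d=-g^Ts=t\gamma,\qquad q=y^Ts.
\end{gather*}
The step satisfies the Armijo and weak Wolfe conditions
\begin{equation}\label{eq:AW}
 f_+\le f-c_1d,\qquad g_+^Ts\ge-c_2d,
\end{equation}
the second of which says that $q\ge\omega d$. The matrix is updated by
\begin{equation}\label{eq:BFGS}
 B_+=Q+\frac{yy^T}{q},\qquad Q=B-\frac{gg^T}{\gamma}.
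\end{equation}
The matrix $Q$ is positive semidefinite with kernel $\R s$. We also use the standard formulas
\begin{equation}\label{eq:standard}
 H_+=\Bigl(I-\frac{sy^T}q\Bigr)H\Bigl(I-\frac{ys^T}q\Bigr)+\frac{ss^T}q,
 \qquad
 \frac{\det B_+}{\det B}=\frac q{td}=\frac{q\gamma}{d^2}.
\end{equation}
For $\lambda>0$, the substitution $(x,B)\mapsto(x/\lambda,\lambda B)$ maps executions to executions and preserves $Bx$.

Until the end of Section~\ref{sec:trials}, the objective is a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual unit ball $\Cd$. Thus $g\in\partial f(x)$ means that $g\in\Cd$ and $g^Tx=\|x\|$. Every step satisfies
\[
 f-d\le f_+<f,\qquad d\le\|s\|\le2f,\qquad q\le2\|s\|.
\]
Define
\begin{equation}\label{eq:defs}
 a=\frac f\gamma,\quad w=Qx,\quad v=x^TQx,\quad
 \theta=\frac{y^Tx_+}q,\quad z=x_+-\theta s,\quad \zeta=g^Tz.
\end{equation}
Then $w^Ts=0$, $y^Tz=0$, and $w^Tx=w^Tx_+=w^Tz=v\ge0$. Also, $v=0$ if and only if $w=0$.

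\begin{proposition}[Scale-free recursion]\label{prop:rec}
Every step satisfies
\begin{gather}
 0\le\theta\le1,\qquad \theta q\le\min\{d,2f_+\},\qquad
 \max\{0,f-d\}\le\zeta\le\|z\|\le f,\label{eq:theta}\\
 B_+x_+=w+\theta y,\qquad w_+=w+\theta y-a_+g_+,\qquad
 v_+=v+\theta^2q-a_+f_+.\label{eq:rec}
\end{gather}
If $d<f$, then $v>0$.
\end{proposition}

\begin{proof}
We have
\[
 \theta q=f_+-g^Tx_+=d-(f-f_+),\qquad (1-\theta)q=f-g_+^Tx.
\]
Since $|g^Tx_+|\le f_+$ and $|g_+^Tx|\le f$, the bounds on $\theta$ follow. Hence $z=\theta x+(1-\theta)x_+$ has norm at most $f$. Moreover, $\zeta=f-(1-\theta)d$ and $q\zeta=ff_+-(g_+^Tx)(g^Tx_+)\ge0$. This proves \eqref{eq:theta}. The identities \eqref{eq:rec} follow from \eqref{eq:BFGS}, $Qx_+=Qx$, and $g_+^Tx_+=f_+$. If $v=0$, then $x$ and $z$ are multiples of $s$. In that case $y^Tz=0$ forces $z=0$, so $d\ge f$.
\end{proof}

The last identity in \eqref{eq:rec} is a form of Xie's energy identity~\cite[Lemma~2]{Xie2026}. In the plane, the same quantities determine the next search direction.

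\begin{proposition}[Next direction]\label{prop:next}
The number $\alpha=g_+^Ts/q$ satisfies
\begin{equation}\label{eq:alpha}
 -c_2/\omega\le\alpha<1,\qquad |\alpha|\le1/\omega,\qquad \alpha^2q\le2f/\omega.
\end{equation}
If $n=2$ and $v>0$, then with $\beta=\zeta/v\ge0$,
\begin{equation}\label{eq:next}
 g_+=\alpha y+\beta w,\qquad p_+=-\alpha s-\beta z,\qquad
 \gamma_+=\alpha^2q+\beta\zeta.
\end{equation}
In particular, $\beta w=\alpha g+(1-\alpha)g_+$.
\end{proposition}

\begin{proof}
The bounds follow from $\alpha=1-d/q$ and $|\alpha|q\le\|s\|$. If $v>0$, then $s,z$ is a basis of $\R^2$. The vectors $g_+$ and $\alpha y+\beta w$ have the same inner products with $s$ and with $z$, so they are equal. The other two identities follow from $B_+s=y$ and $B_+z=w$.
\end{proof}

\begin{lemma}[Nearly radial steps]\label{lem:radial}
If $s=-\tau(x+e)$ with $\tau>0$ and $\|e\|\le\omega f/6$, then $d>f/3$.
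\end{lemma}

\begin{proof}
We have $d=\tau(f+g^Te)\ge\frac56\tau f$, so it is enough to show that $\tau>1/2$. Since $x_+=(1-\tau)(x+e)-e$ and $y^Tx_+\ge0$, we have $(1-\tau)y^T(x+e)\ge-2\|e\|$. If $\tau\le1/2$, this gives $q\le4\tau\|e\|\le\frac23\omega\tau f<\omega d$, contrary to the Wolfe condition.
\end{proof}

\section{A uniform rate for planar norms}\label{sec:planar}

Let $n=2$. Let $[\cdot,\cdot]$ be the positive multiple of the determinant for which $\max_{g,h\in\Cd}[g,h]=1$. The antinorm associated with $\|\cdot\|_*$ is
\[
 \an m=\max_{h\in\Cd}[h,m]=\max_{h\in\Cd}|[h,m]|.
\]
If $h_1,h_2\in\Cd$ and $[h_1,h_2]=1$, then $m=[m,h_2]h_1+[h_1,m]h_2$. Hence
\begin{equation}\label{eq:equiv}
 \an m\le\|m\|_*\le2\an m.
\end{equation}
If $x\ne0$ and $m^Tx=0$, then the linear form $h\mapsto[h,m]$ is a multiple of $h\mapsto h^Tx$. Maximizing over $\Cd$ identifies the multiple:
\begin{equation}\label{eq:perp}
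 |[h,m]|=\an m\,\frac{|h^Tx|}{\|x\|}\qquad(h\in\R^2).
\end{equation}
The next lemma is a quantitative form of the known fact that the antinorm reverses Birkhoff orthogonality; see~\cite{MartiniSwanepoel2006}.

\begin{lemma}[Subtracting a subgradient]\label{lem:anti}
Let $x\ne0$ and $g\in\partial f(x)$, and suppose that $b=m^Tx/\|x\|$ is positive.
\begin{enumerate}
\item[(i)] $\an{m-bg}=|[g,m]|$.
\item[(ii)] If $a\ge0$ and $(m-ag)^Tx\ge0$, then
\[
 \an{m-ag}\le\Bigl(1-\frac ab\Bigr)\an m+\frac ab\,|[g,m]|\le\an m.
\]
\item[(iii)] If $h\in\Cd$ and $[h,m]=\an m$, then $[h,g]\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(m-bg)^Tx=0$, part (i) is \eqref{eq:perp} with $h=g$. In (ii) we have $0\le a\le b$, so the claim follows from (i) by convexity. For (iii), note that $b[h,g]=\an m-[h,m-bg]\ge\an m-|[g,m]|\ge0$.
\end{proof}

Our Lyapunov function is
\[
 \Lambda_k=\an{w_k}.
\]

\begin{lemma}[One step]\label{lem:step}
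We have $\Lambda_0\le\|B_0x_0\|_*$, and every step has the following properties.
\begin{enumerate}
\item[(i)] $\Lambda_+\le\Lambda+2$.
\item[(ii)] If $\alpha\le1/4$, then $|[g_+,w]|\le(1-\omega/2)\Lambda$.
\item[(iii)] If $v>0$, $\alpha>1/4$, and $\beta\le1/4$, then $\Lambda_+\le\Lambda$ and
\begin{equation}\label{eq:over}
 w_+=\varphi\,(w-a'g_+),\qquad
 \varphi=1-\frac{\theta\beta}\alpha\in(0,1],\qquad a'=\frac\zeta{\gamma_+}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Since $w=Bx-ag$ and $w^Tx\ge0$, Lemma~\ref{lem:anti}(ii) gives $\Lambda\le\an{Bx}$ at every index. This proves the bound on $\Lambda_0$. It also proves (i), because $B_+x_+=w+\theta y$ and $\an y\le2$.

For (ii), if $\alpha<0$ then $|g_+^Ts|\le c_2d\le c_2\|s\|$, and if $0\le\alpha\le1/4$ then $|g_+^Ts|=\alpha q\le\|s\|/2$. Now apply \eqref{eq:perp}, using $w^Ts=0$.

For (iii), substitute $y=(g_+-\beta w)/\alpha$ in \eqref{eq:rec} to get $w_+=\varphi w-(a_+-\theta/\alpha)g_+$. By \eqref{eq:next}, $f_+=\alpha\theta q+\zeta$, and therefore $f_+-\theta\gamma_+/\alpha=\varphi\zeta$. This is \eqref{eq:over}. Since $w_+^Tx_+\ge0$, Lemma~\ref{lem:anti}(ii) at $x_+$ gives $\an{w-a'g_+}\le\Lambda$.
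\end{proof}

Fix the constants
\begin{equation}\label{eq:constants}
 \delta=10^{-4}\omega^3,\qquad a_*=\frac\omega{12},\qquad
 V=\frac{128}\omega,\qquad \varepsilon=\frac{\omega a_*}{16}.
\end{equation}
Call step $k$ \emph{short} if $d_k\le\delta f_k$, and \emph{interior} if steps $k$, $k+1$, and $k+2$ exist and are short. A short step has $f_+\ge f/2$, $\zeta\ge f/2$, and $v>0$.

\begin{lemma}[Three short steps]\label{lem:three}
Every interior step satisfies $a_+\ge a_*$ and $\zeta/\gamma_+\ge a_*$.
\end{lemma}

\begin{proof}
Let step $k$ be interior, and suppose that $v_k\le\omega f_k/4$. Then $\beta_k\ge2/\omega$, and Proposition~\ref{prop:next} gives
\[
 \|p_{k+1}\|\le2f_k/\omega+\beta_kf_k\le2\beta_kf_k,\qquad
 \gamma_{k+1}\ge\beta_kf_k/2.
\]
Thus $\|s_{k+1}\|\le4d_{k+1}\le4\delta f_{k+1}$. By Proposition~\ref{prop:rec}, $v_{k+1}\le v_k+\delta f_k\le\omega f_{k+1}$. Hence $\beta_{k+1}\ge1/(2\omega)$ and $|\alpha_{k+1}|/\beta_{k+1}\le2$. It follows that $p_{k+2}=-\beta_{k+1}(x_{k+2}+e)$, where
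\[
 e=\Bigl(\frac{\alpha_{k+1}}{\beta_{k+1}}-\theta_{k+1}\Bigr)s_{k+1},
 \qquad \|e\|\le12\delta f_{k+1}\le24\delta f_{k+2}.
\]
By Lemma~\ref{lem:radial}, step $k+2$ is not short, a contradiction.

Therefore $v_k>\omega f_k/4$, and $\gamma_{k+1}=\alpha_k^2q_k+\zeta_k^2/v_k\le6f_k/\omega$. Both claims follow.
\end{proof}

Call an interior step \emph{stiff} if $v>Vf$.

\begin{lemma}[Dissipation]\label{lem:diss}
\leavevmode
\begin{enumerate}
\item[(i)] An interior step that is not stiff satisfies $v_+/f_+\le v/f-a_*/2$.
\item[(ii)] If steps $k$ and $k+1$ are stiff, then $\Lambda_{k+2}\le\Lambda_k-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), Proposition~\ref{prop:rec} and Lemma~\ref{lem:three} give
\[
 \frac{v_+}{f_+}\le\frac{v/f+\delta}{1-\delta}-a_*
 \le\frac vf+2\delta(V+1)-a_*\le\frac vf-\frac{a_*}2.
\]

For (ii), consider first a single stiff step. By \eqref{eq:equiv}, $v=w^Tx_+\le2\Lambda f_+$. Consequently
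\begin{equation}\label{eq:stiff}
 \beta\le1/V,\qquad \Lambda\ge V/2,\qquad \beta\Lambda\ge1/4.
\end{equation}
If $\alpha>1/4$, then Lemma~\ref{lem:step}(iii) applies and $\Lambda_+\le\Lambda$. If $\alpha\le1/4$, apply Lemma~\ref{lem:anti}(ii) at $x_+$ to $m=w+\theta y$. Here $b=(v+\theta^2q)/f_+\le2v/f_+\le4\Lambda$. Together with Lemma~\ref{lem:step}(ii), this yields
\[
 \Lambda_+\le\Lambda+2\theta-\frac{a_+}b\cdot\frac{\omega\Lambda}2
 \le\Lambda+2\theta-\frac{\omega a_+}8.
\]
On the other hand,
\[
 \frac\theta{a_+}=\frac{\alpha^2\theta q+\theta\beta\zeta}{f_+}
 \le2\Bigl(\frac\delta{\omega^2}+\frac1V\Bigr)\le\frac\omega{32}.
\]
Hence $\Lambda_+\le\Lambda-\omega a_+/16\le\Lambda-\varepsilon$.

Thus no stiff step increases $\Lambda$, and only the case $\alpha_k,\alpha_{k+1}>1/4$ remains. We may assume that $\Lambda_{k+2}\ge\Lambda_{k+1}/2$, since otherwise the decrease is at least $V/4$. Choose $h\in\Cd$ with $[h,w_{k+2}]=\Lambda_{k+2}$. Step $k+2$ is short, so $v_{k+2}>0$, and Lemma~\ref{lem:anti}(iii) gives $[h,g_{k+2}]\ge0$. By \eqref{eq:over} and Lemma~\ref{lem:three},
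\begin{equation}\label{eq:second}
 \Lambda_{k+2}\le[h,w_{k+1}]-a_*[h,g_{k+2}]\le[h,w_{k+1}].
\end{equation}
By Proposition~\ref{prop:next}, $\beta_{k+1}w_{k+1}$ is a convex combination of $g_{k+1}$ and $g_{k+2}$. Using \eqref{eq:stiff} and \eqref{eq:second}, we obtain
\[
 \max\{[h,g_{k+1}],[h,g_{k+2}]\}\ge\beta_{k+1}\Lambda_{k+2}\ge\frac18.
\]
If $[h,g_{k+2}]\ge1/8$, then \eqref{eq:second} gives $\Lambda_{k+2}\le\Lambda_{k+1}-a_*/8$. If $[h,g_{k+1}]\ge1/8$, then \eqref{eq:over} at step $k$ gives
\[
 0<\Lambda_{k+2}\le[h,w_{k+1}]\le[h,w_k]-a'_k[h,g_{k+1}]\le\Lambda_k-a_*/8.
\]
Since $a_*/8\ge\varepsilon$, this proves (ii).
\end{proof}

We can now prove the main result.

\begin{theorem}[Uniform linear rate]\label{thm:main}
For $0<c_1<c_2<1$ there is a constant $A=A(c_1,c_2)$ such that every execution on every norm on $\R^2$ satisfies
\begin{equation}\label{eq:main}
 K\le A\Bigl(1+\|B_0x_0\|_*+\ln\frac{\|x_0\|}{\|x_K\|}\Bigr)
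\end{equation}
at each of its indices $K$. Equivalently,
\[
 \|x_K\|\le e^{1+\|B_0x_0\|_*}\,\|x_0\|\,r^K,\qquad r=e^{-1/A}<1.
\]
One can take $A$ to be an absolute constant times $c_1^{-1}(1-c_2)^{-7}$.
\end{theorem}

\begin{proof}
Truncate the execution at $x_K$, and let $P$ be the number of steps that are not short. By the Armijo condition, $P\le\ln(f_0/f_K)/(c_1\delta)$.

The short steps form at most $P+1$ maximal blocks. In each block, all steps except the last two are interior. By Lemma~\ref{lem:diss}(i), once an interior step fails to be stiff, so does every later interior step of the block. Since $v\ge0$, the block contains at most $2V/a_*$ such steps. The stiff steps of the block are therefore consecutive. Group them into disjoint adjacent pairs, leaving at most one over. The total number $U$ of unpaired steps, short or not, satisfies
\[
 U\le P+(P+1)(2V/a_*+3).
\]
Lemmas~\ref{lem:step}(i) and~\ref{lem:diss}(ii) now give
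\[
 0\le\Lambda_K\le\|B_0x_0\|_*+2U-\frac\varepsilon2(K-U).
\]
Solving for $K$ and inserting \eqref{eq:constants} proves the theorem.
\end{proof}

\section{Trial-normalized rates for polygonal norms}\label{sec:trials}

We keep $n=2$ and now use the doubling--bisection search of~\cite[Algorithm~4.6]{LewisOverton2013}. It starts from the bracket $(0,\infty)$ and the trial $t=1$. A trial that fails the Armijo condition becomes the upper endpoint, and one that fails only the Wolfe condition becomes the lower endpoint. The next trial is the midpoint if the bracket is finite, and twice the lower endpoint otherwise. Let $N_k$ be the number of trials used to reach $x_k$. As in~\cite{QChen2026}, the trial-normalized rate of the accepted values is $\limsup_kf_k^{1/N_k}$.

Put
\[
 M_K=2+\max_{k\le K}\|B_kx_k\|_*.
\]
Since $v_k\ge0$, we have $a_k\le x_k^TB_kx_k/f_k\le M_K$ for $k\le K$.

\begin{lemma}[Size of the scale-free state]\label{lem:M}
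Every execution on a planar norm has $M_K=O(K)$. If $c_2<\sqrt2-1$, then $M_K$ is bounded.
\end{lemma}

\begin{proof}
We have $\|B_+x_+\|_*\le2\Lambda+2$, so the first claim follows from Lemma~\ref{lem:step}(i). For the second, it is enough to show that $\Lambda_+\le\Lambda$ whenever $\Lambda$ exceeds a suitable constant.

Let $\Lambda$ be large. Then $v>0$. Since $|\alpha|\le1$ for the present values of $c_2$, Proposition~\ref{prop:next} gives $\beta\le3/\Lambda$. Thus Lemma~\ref{lem:step}(iii) settles the case $\alpha>1/4$. If $\alpha\le1/4$, then
\[
 2\alpha^2\le\chi:=\max\{1/8,\,2c_2^2/\omega^2\}<1.
\]
By \eqref{eq:theta}, $\theta f\le f_++\theta d\le f_++\theta q/\omega\le3f_+/\omega$. Hence, for large $\Lambda$,
\[
 \theta\gamma_+\le\alpha^2\theta q+\beta\theta f\le(\chi+3\beta/\omega)f_+<f_+,
\]
that is, $\theta<a_+$. Lemma~\ref{lem:anti}(i) at $x_+$ and Lemma~\ref{lem:step}(ii) give $\Lambda\le(1-\omega/2)\Lambda+v/f_+$. So $v\ge\omega\Lambda f_+/2\ge\theta f$ for large $\Lambda$, that is, $(w-\theta g)^Tx\ge0$. Now write
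\[
 w_+=(w-\theta g)-(a_+-\theta)g_+.
\]
Applying Lemma~\ref{lem:anti}(ii) at $x_+$ and at $x$ yields $\Lambda_+\le\an{w-\theta g}\le\Lambda$.
\end{proof}

\begin{lemma}[Counting trials]\label{lem:count}
Suppose that the norm is differentiable at $x_0$ and at all trial points. Then every search terminates, and there is $C=C(c_1,c_2)$ such that
\[
 N_j\le2\log_2\frac{\det B_j}{\det B_0}+Cj\ln M_K\qquad(j\le K).
\]
\end{lemma}

\begin{proof}
Consider one search, and put $\phi(t)=\|x+tp\|-\|x\|$ and $R=\|p\|/\gamma\ge1$. By convexity, the Armijo condition holds on an interval $(0,t_A]$. Let $t_W\in(0,\infty)$ be the supremum of the points where the right derivative of $\phi$ is less than $-c_2\gamma$. Then $\phi(t_W)\le-c_2\gamma t_W$, and $\phi$ is $R\gamma$-Lipschitz. It follows that
\[
 t_A\ge(1+\eta)t_W,\qquad \eta=\frac{c_2-c_1}{2R}.
\]
The bracket always contains $[t_W,t_A]$. The search runs through consecutive powers of two until it accepts one or reaches a bracket $[2^i,2^{i+1}]$. In the second case $t_A-t_W\ge\eta2^i$, so at most $\log_2(1/\eta)+1$ further trials occur. If $t$ is the accepted stepsize, the number of trials is therefore at most $|\log_2t|+\log_2(1/\eta)+3$.

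From $\|s\|\le2f$ we get $t\le tR\le2a\le2M_K$. So the number of trials is at most $2\log_2(1/t)+C\ln M_K$. Finally, $1/t\le\det B_+/(\omega\det B)$ by \eqref{eq:standard}. Summing over the steps proves the lemma.
\end{proof}

The determinant can jump when an iterate lands very close to a kink. This is where the exceptional null set in the next theorem comes from.

\begin{theorem}[Almost sure trial rate]\label{thm:trials}
Let $\|\cdot\|$ be a norm on $\R^2$ whose unit ball is a polygon, let $0<c_1<c_2<1$, and fix $H_0\succ0$. For Lebesgue-almost every $x_0$, the doubling--bisection search generates an infinite execution, the norm is differentiable at every trial point, and for some $c>0$,
\begin{equation}\label{eq:log}
 \|x_K\|\le\exp(-cN_K/\ln N_K)\qquad\text{for all large }K.
\end{equation}
If $c_2<\sqrt2-1$, then moreover $\limsup_K\|x_K\|^{1/N_K}<1$.
\end{theorem}

\begin{proof}
Let $\Cd$ have $\nu$ vertices, and let $\gap(x)$ be the minimum of $|(g-g')^Tx|$ over pairs of distinct vertices. The norm is differentiable wherever $\gap>0$.

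Record $g_0$ together with the outcomes and gradients of the first $N-1$ trials. There are at most $(3\nu)^N$ such records. A record determines all the matrices and stepsizes up to trial $N$. The $N$th trial point is thus $x_0+\xi$, where $\xi$ depends only on the record. Outside countably many lines of starting points, $\gap$ is therefore positive at $x_0$ and at every trial point. Within a fixed disc, the set of $x_0$ with $\gap(x_0+\xi)\le(6\nu)^{-N}$ has area $O((6\nu)^{-N})$, uniformly in $\xi$. By the Borel--Cantelli lemma, for almost every $x_0$ there is $c>0$ such that
\[
 \gap(x_j)\ge c(6\nu)^{-N_j}\qquad(j\ge0).
\]
Fix such an $x_0$. Below, constants $C$ may depend on the execution but not on the indices.

We have $q_j\ge-y_j^Tx_j\ge\gap(x_j)$ and $B_{j+1}\preceq B_j+y_jy_j^T/q_j$. Hence $\operatorname{tr}B_{j+1}\le C(6\nu)^{N_j}$, and
\begin{equation}\label{eq:jump}
 \ln^+\det B_{j+1}\le C(1+N_j).
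\end{equation}
Fix $K$, and put $M=M_K$ and $L=(1+\ln(f_0/f_K))\ln M$. Theorem~\ref{thm:main} gives $K\ln M\le CL$, so Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:Nj}
 N_j\le CL+C\ln^+\det B_j\qquad(j\le K).
\end{equation}

Call an index $k\le K$ \emph{flat} if $f_k^2\det B_k\ge C_0M^2$. We claim that, for a large enough constant $C_0$, each flat index satisfies
\begin{equation}\label{eq:flat}
 \frac{\det B_+}{\det B}\le\frac{36\gamma}f,\qquad \gamma_+\le Cf.
\end{equation}
Put $e=-ap-x$. Then $g^Te=0$, so, with $|\cdot|$ denoting Euclidean length,
\[
 \frac{|e|\gamma}{|g|}=|\det(e,p)|=|\det(x,Hg)|=\frac{|\det(Bx,g)|}{\det B}.
\]
Since $\gamma\ge f/M$, we get $\|e\|\le CM^2/(f\det B)\le\omega f/6$ for large $C_0$. Lemma~\ref{lem:radial} gives $d>f/3$. The first part of \eqref{eq:flat} now follows from \eqref{eq:standard} and $q\le4f$. Next, put $\tilde g=g_+-\alpha y$. By \eqref{eq:standard}, $\gamma_+=\alpha^2q+\tilde g^TH\tilde g$. Since $\tilde g^Ts=0$, the vectors $\tilde g$ and $g$ are $H$-orthogonal, and their Gram determinant gives
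\[
 \tilde g^TH\tilde g=\frac{\det(\tilde g,g)^2}{\gamma\det B}\le\frac{CM}{f\det B}\le Cf.
\]
Together with \eqref{eq:alpha}, this proves the claim.

Let $J$ be the largest index at most $K$ that is not flat, with $J=0$ if there is none. Then $\ln^+\det B_J\le CL$. Using \eqref{eq:Nj} and \eqref{eq:jump} alternately, at most twice each, gives a bound of the same form at the index $\min\{J+2,K\}$. For $J+2\le k<K$, both $k-1$ and $k$ are flat, so $\det B_{k+1}/\det B_k\le Cf_{k-1}/f_k$. The product of these ratios is at most $C^Kf_0/f_K$. Thus $\ln^+\det B_K\le CL$, and \eqref{eq:Nj} yields
\[
 N_K\le C\bigl(1+\ln(f_0/f_K)\bigr)\ln M_K.
\]
Both conclusions follow from Lemma~\ref{lem:M} and $K\le N_K$.
\end{proof}

\section{Two families of slow executions}\label{sec:cycles}

Cycles that close up to scale were used in~\cite{QChen2026,Xie2026}, and Xie also perturbs one along a stable manifold. In those cycles $x$ and $H$ shrink by the same factor. Here $H$ shrinks faster than $x$, which leaves room for more steps in each successive cycle. We need the following standard Lyapunov--Perron argument.

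\begin{lemma}[Asymptotic orbits]\label{lem:orbit}
Let $\Phi$ be a $C^2$ map near a fixed point $Z_*$ in a finite-dimensional space. Let $\Phi_j$ be continuous on a fixed neighborhood of $Z_*$, with $\sup|\Phi_j-\Phi|=O(\vartheta^j)$ for some $\vartheta\in(0,1)$. Then there is a sequence $(Z_j)_{j\ge j_0}$ with $Z_{j+1}=\Phi_j(Z_j)$ and $Z_j\to Z_*$.
\end{lemma}

\begin{proof}
Assume that $Z_*=0$, and put $L=D\Phi(0)$ and $E_j=\Phi_j-L$. Choose $\rho\in(\vartheta,1)$ that is not the modulus of an eigenvalue of $L$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\rho$. The set $S$ of sequences with $|Z_j|\le\rho^j$ for all $j\ge j_0$ is convex, and compact in the product topology. On $S$ we have $E_j(Z_j)=O(\rho^{2j}+\vartheta^j)=o(\rho^j)$ uniformly. Hence, for large $j_0$, the formula
\[
 Z_j'=\sum_{j_0\le i<j}L^{j-1-i}\Pi_-E_i(Z_i)-\sum_{i\ge j}L^{j-1-i}\Pi_+E_i(Z_i)
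\]
defines a continuous map of $S$ into itself. Here negative powers of $L$ are taken on the range of $\Pi_+$. The Schauder--Tychonoff theorem gives a fixed point, and it satisfies $Z_{j+1}=LZ_j+E_j(Z_j)$.
\end{proof}

\begin{proposition}[Growing cycles]\label{prop:cycle}
Let $f$ be a maximum of finitely many linear forms, positive away from the origin, and invariant under an orthogonal matrix $T$. Suppose that exactly two forms $g,\bar g$ are active at a point $\xi\ne0$. Let $0<\lambda<1$ and $\mu>1/\lambda$, and put $\bar y=g-\bar g$ and $p=\lambda T\xi-\xi$. Suppose that $Q\succeq0$ has kernel $\R p$, that $\kappa,b>0$, and that
\begin{gather}
 Q+\kappa gg^T=\mu^{-1}T^TQT+b\,\bar y\bar y^T,\label{eq:closure}\\
 g^Tp<0,\qquad (T\bar g)^Tp<0<(Tg)^Tp,\qquad (1-\lambda)f(\xi)>c_1|g^Tp|.\label{eq:signs}
\end{gather}
Then there is an infinite execution, with $f$ differentiable at every iterate, for which $f(x_k)=\exp(-\Theta(\sqrt k))$.
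\end{proposition}

\begin{proof}
Put $\Gamma=\lambda\mu>1$ and $B_*=Q+\kappa gg^T\succ0$. Since $B_*p=\kappa(g^Tp)g$, the vector $-B_*^{-1}g$ is a positive multiple of $p$, and $g^TB_*^{-1}g=1/\kappa$.

For $(x,B)$ in a small neighborhood of $(\xi,B_*)$, let $x'$ be the point where the ray from $x$ in the direction $-B^{-1}g$ meets the hyperplane $W=(T\bar y)^\perp$. The intersection is transversal by \eqref{eq:signs}, and $x'$ is close to $\lambda T\xi$. Define
\[
 \widehat Q=B-\frac{gg^T}{g^TB^{-1}g},\qquad
 \Phi(x,B)=\bigl(\lambda^{-1}T^Tx',\ \mu^{-1}T^T\widehat QT+b\,\bar y\bar y^T\bigr).
\]
The map $\Phi$ is smooth, and it fixes $(\xi,B_*)$ by \eqref{eq:closure}.

We approximate $\Phi$ by a block of BFGS steps that zigzag across $W$. Let $\varrho\in(0,1)$ be a small constant, fixed below. For large $j$, let $\ell=\ell_j$ be the largest odd integer with $\varrho^{2\ell}\ge\Gamma^{-j/2}$, and put
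\[
 r_i=\varrho^{\ell+i}\quad(1\le i\le\ell),\qquad
 r_{\ell+1}=\frac1{(1+\varrho)\mu b\Gamma^j},\qquad r_{\ell+2}=\varrho r_{\ell+1}.
\]
Then $\ell_j=\Theta(j)$, $r_1=O(\Gamma^{-j/4})$, and $r_{i+1}\le\varrho r_i$ for all $i$. Superscripts will number the steps within the block. Start from $x^0=x$, $g^0=g$, and $B^0=\Gamma^jB$, and choose the stepsizes so that
\[
 (T\bar y)^Tx^i=(-1)^{i+1}r_i\qquad(1\le i\le\ell+2).
\]
We show by induction that this is possible for large $j$, and that, uniformly in $(x,B)$ and $i$,
\begin{equation}\label{eq:induct}
 \Gamma^{-j}Q^i=\widehat Q+O(\Gamma^{-j/2}),\qquad x^{i+1}=x'+O(r_1)
 \qquad(0\le i\le\ell+1).
\end{equation}

This is clear for $i=0$. For that step, $q^0$ and $(g^1)^Ts^0$ are bounded below by positive constants, by \eqref{eq:signs}. As long as \eqref{eq:induct} holds, $x^i$ is near $\lambda T\xi$ for $i\ge1$. So $g^i=Tg$ for odd $i$, and $g^i=T\bar g$ for even $i\ge2$. Moreover, the search direction spans $\ker Q^i$, which is close to $\R p$. It is a descent direction for $g^i$, so by \eqref{eq:signs} it points toward $W$. The prescribed step therefore exists, and
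\[
 q^i=r_i+r_{i+1},\qquad |s^i|\asymp d^i\asymp(g^{i+1})^Ts^i\asymp q^i\qquad(i\ge1),
\]
with constants independent of $\varrho$, $i$, and $j$. Summing the step lengths gives the second estimate in \eqref{eq:induct}. By \eqref{eq:standard}, $\gamma^{i+1}\ge((g^{i+1})^Ts^i)^2/q^i$, so \eqref{eq:BFGS} gives $Q^{i+1}-Q^i=O(1/q^i)$. Since $\sum_{i\le\ell}1/q^i=O(\varrho^{-2\ell})=O(\Gamma^{j/2})$, the first estimate follows and the induction closes.

Every step satisfies the Wolfe condition, because $(g^{i+1})^Ts^i>0$. The first step satisfies the Armijo condition by continuity and the last inequality in \eqref{eq:signs}. For $i\ge1$,
\[
 f(x^i)-f(x^{i+1})=d^i-(y^i)^Tx^{i+1}=d^i-r_{i+1}\ge(1-C\varrho)d^i,
\]
and we fix $\varrho$ so that $1-C\varrho\ge c_1$.

The last update gives $B^{\ell+2}=Q^{\ell+1}+\mu b\Gamma^j(T\bar y)(T\bar y)^T$. Hence the continuous maps
\[
 \Phi_j(x,B)=\bigl(\lambda^{-1}T^Tx^{\ell+2},\ \mu^{-1}\Gamma^{-j}T^TB^{\ell+2}T\bigr)
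\]
satisfy $\Phi_j=\Phi+O(\Gamma^{-j/4})$. Lemma~\ref{lem:orbit} gives an orbit $(\hat x_j,\hat B_j)\to(\xi,B_*)$. After its first term we have $\bar y^T\hat x_j>0$, so $g$ really is the gradient at $\hat x_j$. By scale invariance and $T$-invariance, the blocks join into one execution through the states
\[
 \bigl(\lambda^jT^j\hat x_j,\ \mu^jT^j\hat B_jT^{-j}\bigr).
\]
The $j$th state has value $\Theta(\lambda^j)$ and is reached after $\Theta(j^2)$ steps. Since the values decrease, the proposition follows.
\end{proof}

For $x\in\R^3$, let $\sigma(x)=x_1+x_2+x_3$ and define the polyhedral norm
\begin{equation}\label{eq:Gu}
 G_u(x)=\max\Bigl\{|\sigma(x)|,\ \max_{1\le i\le3}|\sigma(x)-(1+u)x_i|\Bigr\}.
\end{equation}

\begin{theorem}[Two slow families]\label{thm:slow}
Let $0<c_1<c_2<1$. In each of the following cases there is an infinite execution, with $f$ differentiable at every iterate, for which $f(x_k)=\exp(-\Theta(\sqrt k))$.
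\begin{enumerate}
\item $f=F_u$ with $u>0$ and $u\ne1$.
\item $f=G_u$ with $2<u<u_0$ and $c_1\le1/2$, where $u_0>2$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $F_u(-x)=uF_{1/u}(x)$, in the first case we may assume that $u>1$. Choose $\lambda\in(0,1)$ so small that $1-\lambda>c_1(1+u\lambda)$. Let $T$ exchange the two coordinates, and take
\begin{gather*}
 \xi=(0,1),\qquad g=(-u,1),\qquad \bar g=(1,1),\qquad p=(\lambda,-1),\\
 \mu=\frac{u+\lambda}{\lambda(1+u\lambda)},\qquad
 Q=\mu\begin{pmatrix}1&\lambda\\ \lambda&\lambda^2\end{pmatrix},\qquad
 \kappa=\frac{1-\lambda^2}{1+u\lambda},\qquad
 b=\frac{\mu+\kappa u^2-\lambda^2}{(1+u)^2}.
\end{gather*}
Then \eqref{eq:closure} holds entry by entry, \eqref{eq:signs} is immediate, and
\[
 \lambda\mu-1=\frac{(u-1)(1-\lambda)}{1+u\lambda}>0.
\]
In particular $b>0$, and Proposition~\ref{prop:cycle} applies.

In the second case, let $T(x_1,x_2,x_3)=(x_3,x_1,x_2)$ and $\one=(1,1,1)$, and put
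\[
 S=\one\one^T-(1+u)I,\qquad D=\operatorname{diag}(25,4,10),\qquad
 g=Se_1,\qquad \bar g=\one,\qquad \mu=\frac52.
\]
Let $\tau$ be the largest eigenvalue of $D^{-1}SDS$, and let $Q=\tau D-SDS\succeq0$. With $E_i=\tau e_ie_i^T-(Se_i)(Se_i)^T$, we have
\[
 Q=25E_1+4E_2+10E_3,\qquad \mu^{-1}T^TQT=\tfrac85E_1+4E_2+10E_3.
\]
Thus \eqref{eq:closure} holds for every $u$, with $\kappa=117/5$ and $b=\kappa\tau/(1+u)^2$.

First let $u=2$, and take
\[
 \lambda=\tfrac25,\qquad \xi=(0,15,8),\qquad p=\lambda T\xi-\xi=\tfrac15(16,-75,-10).
\]
Direct calculation gives
\[
 \one^T\xi=23,\qquad S\xi=(23,-22,-1),\qquad
 \one^Tp=-\tfrac{69}5,\qquad Sp=\tfrac15(-117,156,-39).
\]
So only $g$ and $\bar g$ are active at $\xi$. The inequalities \eqref{eq:signs} hold for $c_1\le1/2$, because $69/117>1/2$. Also $SDSp=\frac{1521}{100}Dp$, $S\one=0$, and $\operatorname{tr}(D^{-1}SDS)=\frac{2421}{100}$. The eigenvalues of $D^{-1}SDS$ are therefore $0$, $9$, and $\tau=\frac{1521}{100}$. Hence $\ker Q=\R p$ and $\one^TQ\xi=140\tau>0$.

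For $u$ near $2$, the eigenvalue $\tau$ remains simple. The kernel of $Q$ is spanned by a vector $p=(p_1,-15,p_3)$ that depends continuously on $u$. Let $\lambda$ be the positive root of $15\lambda^2-p_3\lambda=p_1$, and put $\xi=(0,15,15\lambda-p_3)$. Then $p=\lambda T\xi-\xi$, and all the strict inequalities above persist. It remains to check that $\lambda\mu>1$. Multiply \eqref{eq:closure} by $\one^T$ on the left and by $\xi$ on the right. Using $\lambda QT\xi=Q\xi$, $\bar y^T\xi=0$, and $\one^Tg=2-u$, we obtain
\[
 \Bigl(1-\frac1{\lambda\mu}\Bigr)\one^TQ\xi=\kappa(u-2)G_u(\xi).
\]
Thus $\lambda\mu>1$ for $u$ slightly larger than $2$, and Proposition~\ref{prop:cycle} applies.
\end{proof}

\section{Consequence for the Lewis--Overton question}\label{sec:consequence}

\begin{corollary}\label{cor:class}
Let $0<c_1<c_2<1$, allow arbitrary Armijo--Wolfe steps, and measure convergence per iteration.
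\begin{enumerate}
\item All infinite executions on $F_u$ converge R-linearly if and only if $u=1$.
\item If $c_1\le1/2$, then all infinite executions on all norms on $\R^n$ converge R-linearly if and only if $n\le2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first part, and the cases $n=2,3$ of the second, follow from Theorems~\ref{thm:main} and~\ref{thm:slow}. For $n=1$, the Wolfe condition forces each step to cross the origin, so $d\ge f$ and $f_+\le(1-c_1)f$. For $n>3$, use the norm $\max\{G_u(x),\|z\|_\infty\}$ on $\R^3\times\R^{n-3}$. With $z_0=0$ and a block diagonal $H_0$, the slow execution on $G_u$ is also an execution on this norm.
\end{proof}

The growth of the scale-free vector $B_kx_k$ separates the two behaviors. On a planar norm it grows at most linearly in $k$, and long stretches of short steps reduce it. A tilt or a third dimension allows it to be multiplied by a fixed factor in each cycle. Three questions about the doubling--bisection search are not settled here: whether the logarithm in \eqref{eq:log} can be removed for $c_2\ge\sqrt2-1$, whether the rejected trial values also converge R-linearly, and whether this search can itself produce slow executions on $F_u$ or $G_u$.

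\end{document}
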